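# A Direct Proof of the Adjusted Distributionally Robust Bound for Symmetric IFR Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inventory and capacity models measure shortage risk by the expected loss function, which Scarf's distributionally robust (DR) bound controls through the mean and variance of demand. Merzifonluoğlu and Geunes showed that for a continuous, symmetric distribution with an increasing failure rate (IFR), the variance in this bound may be replaced by the squared mean absolute deviation (MAD). Their proof uses the monotonicity of the mean residual life and an analysis of stationary points. We give a self-contained proof that needs neither. The definition of IFR yields a pointwise inequality, and the integral of this inequality over a rectangle says exactly that the product of expected loss and expected leftover is nonincreasing away from the mean. We recover the whole result, including its finite-range form and the optimality of its constant. The argument also covers the U-shaped symmetric beta distributions, whose mean residual life is not monotone.

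**Keywords:** Distributionally robust optimization; Expected loss function; Increasing failure rate; Mean absolute deviation; Scarf's bound.

## 1 Introduction

When a stock of $Q$ units faces a random demand $X$, the average unmet demand is the expected loss function $\ell(Q)=E[(X-Q)^+]$. A planner who knows only a few characteristics of $X$ cannot evaluate this function, and must work with a bound that holds for every distribution having those characteristics.

Scarf [7] found the best such bound given the mean $\mu$ and variance $v$, and Kamburowski [4] presents the version for a finite range. Ben-Tal and Hochman [2] gave bounds based on the range, the mean, and the MAD, $d=E[|X-\mu|]$. All of these bounds are attained by distributions with two or three atoms, so they can be pessimistic for continuous demand.

Merzifonluoğlu and Geunes [6] reduce this pessimism by replacing $v$ with $\kappa v$, where $0<\kappa\le1$. Their main theoretical result (Lemmas 4.2 and 4.3 and Table 7 in [6]) states that for a continuous symmetric IFR distribution, the choice $\kappa=d^2/v$ gives a valid upper bound that is tight at the mean. They reduce this claim to maximizing the product of expected loss and expected leftover. They then locate the maximum using the theorem that an IFR distribution has a nonincreasing mean residual life (MRL).

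The ratio $d^2/v$ also appears in the quantization literature, under the stronger assumption of a symmetric log-concave density. The best split of such a distribution into two groups is at its mean (Kieffer [5], Tarpey [9]), and this split explains the fraction $d^2/v$ of the variance (see Bhadane and Wagner [3]).

This paper makes two contributions: (I) a proof of the full result of [6] for continuous symmetric IFR distributions that uses only the definition of IFR and elementary calculus; and (II) an extension, by the same proof, to a larger class of symmetric distributions. This class contains every symmetric beta distribution, including those checked only numerically in [6].

Section 2 fixes notation and recalls the adjusted bounds. Section 3 states the main result and compares our argument with existing ones. Section 4 gives the extension, and Section 5 concludes. Complete proofs appear in the appendix.

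## 2 Adjusted DR Loss Functions

### 2.1 Loss and Leftover Functions

Throughout, $X$ is a continuous random variable with density $f$, survival function $\bar F(x)=P(X>x)$, mean $\mu$, finite variance $v$, and MAD $d$. The expected leftover is $\tilde\ell(Q)=E[(Q-X)^+]$. The definitions give

$$\ell(Q)=\int_Q^\infty \bar F(y)\,dy,\qquad \tilde\ell(Q)=\ell(Q)+Q-\mu,\qquad \ell(\mu)=\tilde\ell(\mu)=\frac d2. \tag{1}$$

In particular, $\ell$ is convex and continuously differentiable, with $\ell'=-\bar F$. If $X$ is symmetric, then also

$$\bar F(\mu)=\tfrac12,\qquad \tilde\ell(Q)=\ell(2\mu-Q). \tag{2}$$

The distribution is IFR if its failure rate $f/\bar F$ is nondecreasing on the set where $\bar F>0$. With denominators cleared, this reads

$$f(x)\bar F(y)\le f(y)\bar F(x)\qquad\text{for } x<y, \tag{3}$$

an inequality that holds trivially when $\bar F(y)=0$.

### 2.2 Adjusted DR Upper Bounds

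For $0<\kappa\le 1$, the adjusted DR loss function of [6] is

$$\ell^\kappa_+(Q)=\frac12\left(\sqrt{\kappa v+(Q-\mu)^2}-(Q-\mu)\right). \tag{4}$$

When $X$ takes values in a finite interval $[a,b]$, it is refined to

$$\ell^\kappa_{[+]}(Q)=\begin{cases}\mu-Q+\dfrac{\kappa v\,(Q-a)}{\kappa v+(\mu-a)^2}, & a\le Q\le q_a,\\[2mm] \ell^\kappa_+(Q), & q_a\le Q\le q_b,\\[2mm] \dfrac{\kappa v\,(b-Q)}{\kappa v+(b-\mu)^2}, & q_b\le Q\le b,\end{cases} \tag{5}$$

where $q_a=\frac12\left(a+\mu-\frac{\kappa v}{a-\mu}\right)$ and $q_b=\frac12\left(b+\mu-\frac{\kappa v}{b-\mu}\right)$. Setting $\kappa=1$ gives the classical mean-variance bounds [4], [7]. Our proofs do not use those bounds.

## 3 DR Loss Functions for Symmetric IFR Distributions

### 3.1 Optimal Parameter Selection

As in [6], we study the product

$$G(Q)=\ell(Q)\,\tilde\ell(Q).$$

The standardized function denoted by $g_i$ in [6] equals $4G/v$.

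To the right of the mean, a symmetric distribution has $\bar F(x)\le\frac12$. Inserting this into (3) gives

$$2f(x)\bar F(y)\le f(y)\qquad\text{for } \mu<x<y. \tag{6}$$

The key observation is that the left side minus the right side, integrated over the rectangle $\mu<x<Q<y$, is exactly $G'(Q)$. This gives the first lemma below. The second follows by completing a square and, on a finite range, drawing a chord. Together they contain Lemmas 4.2 and 4.3 of [6]. The proofs are in Appendices A.1 and A.2.

**Lemma 3.1 (Loss-Leftover Product, [6])** *If $X$ is continuous, symmetric, and IFR, then $G(Q)$ is a nonincreasing function of $|Q-\mu|$. In particular, its global maximum is $G(\mu)=d^2/4$.*

**Lemma 3.2 (Upper Bound, [6])** *Let $X$ be continuous, symmetric, and IFR, and let $\kappa^*=d^2/v$.*

*(a) For every real $Q$,*

$$\ell(Q)\le \ell^{\kappa^*}_+(Q)=\frac12\left(\sqrt{d^2+(Q-\mu)^2}-(Q-\mu)\right),$$

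*with equality at $Q=\mu$.*

*(b) If $X$ takes values in a finite interval $[a,b]$, then $\ell(Q)\le\ell^{\kappa^*}_{[+]}(Q)$ on $[a,b]$, with equality at $a$, $\mu$, and $b$.*

*(c) Both bounds fail at $Q=\mu$ if $\kappa^*$ is replaced by a smaller positive number.*

### 3.2 Comparison with Existing Arguments

The proof of the maximum property in [6] has four steps:

1. The equation $G'=0$ is rewritten as an equality between the MRL function $R=\ell/\bar F$ and its reflection about the mean.
2. The theorem that IFR implies a nonincreasing MRL is quoted from reliability theory.
3. The stationary points are shown to form an interval containing the mean.
4. The vanishing of $G$ at the ends of the support identifies these points as maximizers. For unbounded support, this requires evaluating a limit of the form $0\cdot\infty$.

Standard results allow a shorter version. An IFR survival function is log-concave, and the right-hand integral of a log-concave function is log-concave (see Bagnoli and Bergstrom [1]). Hence $\ell$ is log-concave, and $\ell(Q)\ell(2\mu-Q)\le\ell(\mu)^2$. Here the quoted preservation theorem does the work. Since $(\ln\ell)'=-1/R$, it is step 2 in another form.

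Both arguments therefore pass through a global shape property of $\ell$, which a self-contained account must first prove. Ours omits this intermediate result and goes from the definition of IFR to the sign of $G'$ in one display. It needs no MRL function, logarithm, classification of stationary points, or limit at the ends of the support. Nor does it prove the shape property implicitly: Section 4 applies it to distributions for which that property is false.

The reduction to $G$, the computation of its derivative, and the use of convexity on the outer pieces of (5) are taken from [6]. Integrating a cross-multiplied ratio inequality over $x<Q<y$ is a familiar device in the theory of stochastic orders (see, e.g., [8]). The step we have not seen elsewhere is to weaken (3) to (6) before integrating, so that the integral is $G'$ itself.

## 4 DR Loss Functions for Other Symmetric Distributions

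The IFR assumption enters our proofs only through (6). This inequality also holds for densities that rise toward the ends of their range, which leads to the following lemma, proved in Appendix A.3.

**Lemma 4.1** *The conclusions of Lemmas 3.1 and 3.2 hold for every continuous symmetric distribution with finite variance that satisfies (6). In particular, they hold for*

*(a) every symmetric distribution on a finite interval $[a,b]$ whose density is nondecreasing on $(\mu,b)$;*

*(b) every beta distribution with parameters $\alpha=\beta>0$.*

For $\alpha=\beta<1$, neither of the earlier arguments in Section 3.2 applies. As $Q\downarrow0$ we have $f(Q)\to\infty$, $\bar F(Q)\to1$, and $\ell(Q)\to\frac12$, so

$$(\ln\ell)''(Q)=\frac{f(Q)\ell(Q)-\bar F(Q)^2}{\ell(Q)^2}\longrightarrow+\infty .$$

Thus $\ell$ is not log-concave, and the MRL increases near $0$ before falling to zero at $1$.

In [6], the range $\alpha=\beta<0.8$ is checked numerically, and the range $\alpha=\beta\ge0.8$ is listed as IFR. The failure rate is in fact unbounded near $0$ whenever $\alpha<1$, so the IFR property requires $\alpha\ge1$. Lemma 4.1 shows that the conclusion drawn in [6] is nevertheless correct for the entire family.

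## 5 Conclusion

For continuous symmetric IFR distributions, the squared MAD can replace the variance in Scarf-type upper bounds, and no smaller number can. We have derived this result of [6] by integrating a single pointwise inequality. Among symmetric distributions, that inequality is strictly weaker than the IFR property, so the adjusted bounds are valid on a larger ambiguity set. Our results do not address asymmetric distributions, for which a similarly direct way to choose $\kappa$ would be useful.

## A Appendix

In Appendices A.1 and A.2 we translate $X$ so that $\mu=0$.

### A.1 Proof of Lemma 3.1

For $0<x<y$, the IFR property (3) and $\bar F(x)\le\frac12$ give $2f(x)\bar F(y)\le f(y)$. Since $G(Q)=\ell(Q)(\ell(Q)+Q)$ and $\ell'=-\bar F$, for $Q>0$ we have

$$G'(Q)=\bigl(1-2\bar F(Q)\bigr)\ell(Q)-Q\bar F(Q)=\int_0^Q\!\!\int_Q^\infty\bigl[\,2f(x)\bar F(y)-f(y)\,\bigr]\,dy\,dx\le0 .$$

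The second equality uses $\int_0^Q2f=1-2\bar F(Q)$, $\int_Q^\infty\bar F=\ell(Q)$, and $\int_Q^\infty f=\bar F(Q)$. Finally, $G$ is even by (2), and $G(0)=d^2/4$ by (1). ∎

### A.2 Proof of Lemma 3.2

(a) By Lemma 3.1,

$$(2\ell(Q)+Q)^2=4G(Q)+Q^2\le d^2+Q^2 .$$

Taking square roots gives the bound. At $Q=0$, both sides of the bound equal $d/2$.

(b) Part (a) covers the middle piece of (5). For the outer pieces, let $w$ be either $b$ or $-a$. By symmetry $|X|\le w$ almost surely, so $\ell(w)=0$ and $0<d\le w$. Put $q=\frac{w^2-d^2}{2w}\in[0,w)$, which is $q_b$ when $w=b$ and $-q_a$ when $w=-a$.

Since $\sqrt{d^2+q^2}=\frac{w^2+d^2}{2w}=w-q$, part (a) gives $\ell(q)\le\frac{d^2}{2w}$. By the convexity of $\ell$,

$$\ell(t)\le\frac{w-t}{w-q}\,\ell(q)\le\frac{d^2(w-t)}{d^2+w^2}\qquad\text{for } q\le t\le w .$$

With $w=b$ and $t=Q$, this is the third piece of (5). With $w=-a$ and $t=-Q$, it gives the first piece, because $\ell(Q)=-Q+\ell(-Q)$ by (1) and (2). Equality holds at the endpoints since $\ell(a)=-a$ and $\ell(b)=0$. It holds at $0$ by part (a), since $q_a\le0\le q_b$.

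(c) If $\kappa v<d^2$, then still $q_a\le 0\le q_b$. Hence (4) and (5) both take the value $\sqrt{\kappa v}/2<d/2=\ell(0)$ at $Q=0$. ∎

### A.3 Proof of Lemma 4.1

Appendices A.1 and A.2 use the IFR property only to obtain (6), which proves the first assertion.

(a) If $\mu<x<y<b$, then $2f(x)\bar F(y)\le f(x)\le f(y)$. If $y\ge b$, the left side of (6) is zero.

(b) The density is proportional to $(x(1-x))^{\alpha-1}$ on $(0,1)$. For $\alpha\le1$ it is nondecreasing on $(\frac12,1)$, and part (a) applies. For $\alpha>1$ it is log-concave. A distribution with a log-concave density is IFR [1], so (6) holds in this case as well. ∎
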